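# A Krasnoselskii-type algorithm and sharp complexity exponents for zeros of uniformly monotone Hölder maps in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E=L_p$, $1<p<\infty$, and let $A:E\to E^*$ be uniformly monotone of power $a\ge2$ and $\nu$-Hölder continuous on bounded sets, with known constants. An explicit restarted Krasnoselskii-type sequence is shown to converge strongly to the zero of $A$, with a rate. In $L_p(0,1)$, for $a\ge\max\{p,2\}$, $\nu\le\min\{p-1,1\}$, $(a,\nu)\ne(2,1)$ and large condition number $\kappa$, this rate is optimal up to logarithmic factors, even among randomized methods. For strongly monotone Lipschitz maps the convergence is geometric for every $p$. In that case the best deterministic method needs, on the worst $L_p$ space, $\kappa^{\gamma(p)}\log(1/\varepsilon)$ evaluations for accuracy $\varepsilon$, up to powers of $\log\kappa$. Here $\gamma(p)$ equals $1$ for $p\le2$, $p/2$ for $2\le p\le4$, and $p/(p-2)$ for $p\ge4$.

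**Keywords:** Strongly monotone, Uniformly monotone, Hölder continuity, Duality map, Lower complexity bounds

## Background

Let $E$ be a real $L_p$ space, $1<p<\infty$, with normalized duality map $J$. Given $a\ge2$, $0<\nu\le1$ and $k,L>0$, consider maps $A:E\to E^*$ such that, for all $x,y\in E$,

$$\langle Ax-Ay,x-y\rangle\ge k\|x-y\|^a,\tag{1.1}$$

$$\|Ax-Ay\|\le L\max\{1,\|x\|,\|y\|\}^{a-1-\nu}\|x-y\|^\nu.\tag{1.2}$$

We call $\kappa=L/k$ the *condition number*. For $(a,\nu)=(2,1)$ these are the *strongly monotone Lipschitz* maps. The model example in $L_p$ is the gradient of $\|x\|^{\max\{p,2\}}$, which has $(a,\nu)=(2,p-1)$ if $p\le2$ and $(a,\nu)=(p,1)$ if $p\ge2$.

For the equation $Ax=0$, Chidume, Bello and Usman obtained the following result.

**Theorem CBU** (Chidume et al. 2015, Theorem 4.1) *Let $1<p\le2$ and let $A:E\to E^*$ be strongly monotone and Lipschitz. If $\lambda>0$ is small enough in terms of $p,k,L$, then for every $x_0\in E$ the sequence*

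$$x_{n+1}=J^{-1}(Jx_n-\lambda Ax_n)\tag{1.3}$$

*converges strongly to the unique zero of $A$.*

This theorem has three limitations. First, it omits $p>2$, which its authors posed as an open question. Djitte et al. (2020) state an affirmative answer, but Remark 1 below gives a map on $\ell_p^2$ for which no $\lambda\in(0,1)$ works from all starting points. Second, it gives no rate, and the convergence need not be geometric (Remark 1 again). Third, strongly monotone Lipschitz maps exist only on spaces isomorphic to Hilbert space (Borchard and Wachsmuth 2025). So for $p\neq2$ the theorem concerns finite-dimensional spaces only.

Mann-type sequences converge strongly under weaker hypotheses (see e.g., Chidume et al. 2019; Aibinu and Mewomo 2020). Quantitative results come from non-Euclidean extragradient methods (Nemirovski 2004). Song et al. (2020) obtained geometric convergence for $1<p\le2$. For $p>2$ and Lipschitz maps, Diakonikolas et al. (2021) reach $\|Ax\|\le\varepsilon$ in $O(\varepsilon^{-p})$ steps. On the side of lower bounds, $\kappa\log(1/\varepsilon)$ is known in Hilbert space (see e.g., Zhang et al. 2022), and Guzmán and Nemirovski (2015) treated smooth convex minimization in $\ell_p$. To our knowledge, no matching lower bound for (1.1)–(1.2) has been published for $p\ne2$.

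Here we construct an explicit sequence that converges under (1.1)–(1.2) in every $L_p$ space (Theorem 3.1), and we prove lower bounds (Theorems 4.1 and 5.1). The principal cases, for large $\kappa$, are as follows.

| Space | $(a,\nu)$ | Evaluations for accuracy $\varepsilon$, up to logarithms | Lower bound covers |
|---|---|---|---|
| $L_p(0,1)$, $p<2$ | $(2,p-1)$ | $\kappa^{2/p}\varepsilon^{-(4-2p)/p}$, small $\varepsilon$ | randomized methods |
| $L_p(0,1)$, $p>2$ | $(p,1)$ | $\kappa^{p/2}\varepsilon^{-p(p-2)/2}$, small $\varepsilon$ | randomized methods |
| worst $L_p$ space | $(2,1)$ | $\kappa^{\gamma(p)}\log(1/\varepsilon)$ | deterministic methods |

Our sequence attains each of these bounds, except in the last row with $p>4$, where the centre-of-gravity method does.

The algorithm combines familiar devices: an extragradient step (Korpelevich 1976) used to produce a separating hyperplane (Solodov and Svaiter 1999), mirror descent (Nemirovski and Yudin 1983), and restarts (Juditsky and Nesterov 2014). The main contribution is the lower bounds. They use the resisting oracles and nested balls of Nemirovski and Yudin, and the idea of smoothing a maximum from Guzmán and Nemirovski. The further ingredients are a monotone smoothing with a skew part (Lemma 2.6) and its second use, in the dual space, to obtain uniform monotonicity (Lemma 2.7).

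## Preliminaries

Throughout,
$$q=\frac p{p-1},\qquad s=\max\{p,2\},\qquad r=\frac s{s-1},\qquad \beta=\max\{q,2\},\qquad \tau=\frac{s(a-1-\nu)}{1+\nu}.$$
The closed ball with centre $c$ and radius $\rho$ is $U(c,\rho)$. For $m>1$, put $J_mx=\|x\|^{m-2}Jx$ and $J_m0=0$. This map is a homeomorphism of $E$ onto $E^*$, and its inverse is the map $J_{m/(m-1)}$ of $E^*=L_q$.

**Lemma 2.1** (Xu 1991; Xu and Roach 1991) *For $u,v\in E^*$,*
$$\tfrac1r\|u+v\|^r\le\tfrac1r\|u\|^r+\langle v,J_s^{-1}u\rangle+\beta\|v\|^r.\tag{2.1}$$
*For $m>1$ and $\sigma\ge\max\{p,2\}$ there is $c_0=c_0(p,m,\sigma)>0$ such that, for $x\ne y$ in $E$,*
$$\langle J_mx-J_my,x-y\rangle\ge c_0\max\{\|x\|,\|y\|\}^{m-\sigma}\|x-y\|^\sigma.\tag{2.2}$$

**Lemma 2.2**

(a) (Minty–Browder; see Pascali and Sburlan 1978) *A continuous, strictly monotone, coercive map from a reflexive space to its dual is bijective.*

(b) (Hartman and Stampacchia 1966) *Let $C$ be a nonempty compact convex subset of a finite-dimensional space $V$, and let $\Pi:C\to V^*$ be continuous. Then some $\xi\in C$ satisfies $\langle\Pi\xi,\xi-\zeta\rangle\ge0$ for all $\zeta\in C$.*

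(c) (Grünbaum 1960) *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

The next lemma is the argument of Borchard and Wachsmuth (2025), specialized to $L_p$.

**Lemma 2.3** *If $p\ne2$ and $E$ carries a strongly monotone Lipschitz map with condition number $\kappa$, then $E$ is isometric to $\ell_p^d$ with $d\le\kappa^{p/|p-2|}$.*

*Proof* Let $V$ be spanned by $d$ disjointly supported unit vectors $e_i$. The induced map $V\to V^*$ is differentiable somewhere, by Rademacher's theorem. Its derivative gives a quadratic form $\omega$ with $k\|x\|^2\le\omega(x)\le L\|x\|^2$ on $V$. The mean of $\omega(\sum\pm e_i)$ over all signs is $\sum\omega(e_i)$, so it lies in both $[kd^{2/p},Ld^{2/p}]$ and $[kd,Ld]$. Hence $d^{|1-2/p|}\le\kappa$. □

**Definition 2.4** The class $\mathcal A(E,a,\nu,\kappa)$ consists of the maps satisfying (1.1)–(1.2) with $k=1$ and $L=\kappa$ whose zero lies in $U(0,1)$. The zero exists and is unique by Lemma 2.2(a).

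A *deterministic method with $N$ evaluations* chooses $x_1,\dots,x_{N+1}\in E$, each $x_t$ being an arbitrary function of $Ax_1,\dots,Ax_{t-1}$, and outputs $x_{N+1}$. In a *randomized method*, $x_t$ is a measurable function of these values and a random seed.

We write $N(E,\kappa,\varepsilon)$ for the least $N$ such that some deterministic method outputs a point within $\varepsilon$ of the zero of every $A\in\mathcal A(E,2,1,\kappa)$.

For $F:V\to V^*$, we write $F\in\mathrm{ISM}(C)$ if
$$\|Fx-Fy\|^2\le C\langle Fx-Fy,x-y\rangle\qquad\forall x,y\in V.$$
Such an inverse strongly monotone map is monotone and $C$-Lipschitz.

**Lemma 2.5** *Let $\dim V<\infty$, $F\in\mathrm{ISM}(C)$, $c\in V$ and $\epsilon>0$. There is $F'\in\mathrm{ISM}(C)$ that equals $Fc$ on $U(c,\epsilon)$ and satisfies $\|F'x-Fx\|\le C\epsilon$ for all $x$.*

*Proof* Given $x$, Lemma 2.2(b) provides $\xi\in U(0,\epsilon)$ with $\langle F(x-\xi)-Fc,\xi-\zeta\rangle\ge0$ for all $\zeta\in U(0,\epsilon)$. For two such pairs $(x,\xi)$ and $(x',\xi')$, put $f=F(x-\xi)-F(x'-\xi')$. Adding the two inequalities gives $\langle f,\xi-\xi'\rangle\ge0$, and therefore $\|f\|^2\le C\langle f,x-x'\rangle$.

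So $F'x:=F(x-\xi)$ is well defined, belongs to $\mathrm{ISM}(C)$, and is within $C\epsilon$ of $Fx$. For $x\in U(c,\epsilon)$ we may take $\xi=x-c$. □

For an integer $n\ge2$, put
$$M=\lceil\log_2n\rceil,\qquad\Lambda=768M^3,\qquad\delta=2^{-M}/24.$$
Let $\Sigma_t$ be the probability simplex in $\mathbb R^t$.

**Lemma 2.6** *There are maps $W_t:\mathbb R^t\to\Sigma_t$, $1\le t\le n$, such that:*

(a) $\langle W_t(z),z\rangle\ge\max_iz_i-1$;

(b) $\|W_t(z)-W_t(z')\|_1^2\le\Lambda\langle W_t(z)-W_t(z'),z-z'\rangle$;

(c) *if $z\in\mathbb R^n$ and $z_j\le z_t+\delta$ for all $j>t$, then $W_n(z)=(W_t(z_1,\dots,z_t),0,\dots,0)$.*

*Proof* Let $\eta=1/(8M)$ and $\alpha_l=6(1+l/M)$ for $0\le l\le M$. For $(w^0,\dots,w^M)\in\Sigma_t^{M+1}$, define
$$u=\sum_l2^{-l}w^l,\qquad h_i=\sum_{j<i}u_j-\sum_{j>i}u_j+i2^{-M},\qquad \pi_i^l=\alpha_lz_i-h_i-\eta2^{-l}(w_i^l)^{1/M}.$$
Call $(w^l)$ an *equilibrium* for $z$ if each $w^l$ is supported on indices that maximize $\pi^l$. Equivalently, $\langle\pi^l,w^l-\zeta\rangle\ge0$ for all $l$ and all $\zeta\in\Sigma_t$. An equilibrium exists by Lemma 2.2(b).

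For $w,\tilde w\in\Sigma_t$ and $\xi=\theta w+(1-\theta)\tilde w$,
$$\sum_i(w_i^{1/M}-\tilde w_i^{1/M})(w_i-\tilde w_i)=\frac1M\int_0^1\sum_{w_i\ne\tilde w_i}\frac{(w_i-\tilde w_i)^2}{\xi_i^{1-1/M}}\,d\theta\ge\frac{\|w-\tilde w\|_1^2}{2M}.$$
The last step uses the Cauchy–Schwarz inequality and $\sum_i\xi_i^{1-1/M}\le t^{1/M}\le2$.

Let $(w^l)$ and $(\tilde w^l)$ be equilibria for $z$ and $\tilde z$. Multiply the inequalities $\langle\pi^l-\tilde\pi^l,w^l-\tilde w^l\rangle\ge0$ by $2^{-l}$ and add. By skew-symmetry, $\langle h-\tilde h,u-\tilde u\rangle=0$. Hence
$$\Big\langle z-\tilde z,\sum_l2^{-l}\alpha_l(w^l-\tilde w^l)\Big\rangle\ge\frac{\sum_l4^{-l}\|w^l-\tilde w^l\|_1^2}{16M^2}\ge\frac{\big(\sum_l2^{-l}\|w^l-\tilde w^l\|_1\big)^2}{32M^3}.\tag{2.3}$$
In particular, the equilibrium is unique. Define
$$W_t(z)=Z^{-1}\sum_l2^{-l}\alpha_lw^l,\qquad Z=\sum_l2^{-l}\alpha_l\ge6.$$
Since $\alpha_l\le12$, inequality (2.3) gives (b) with the constant $144\cdot32M^3/Z\le\Lambda$.

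At an equilibrium,
$$w_j^l>0\quad\Longrightarrow\quad\alpha_l(z_j-z_i)\ge h_j-h_i-\eta2^{-l}\quad\text{for all }i.\tag{2.4}$$
As $|h_j-h_i|\le5$, every such $j$ has $z_j\ge\max_iz_i-1$. This proves (a).

For (c), take the equilibrium for $z\in\mathbb R^n$, and note that
$$h_j-h_i\ge2^{-M}+\sum_{i\le m\le j}u_m\qquad(i<j).$$
We show by downward induction on $l$ that $w^l$ is supported in $\{1,\dots,t\}$. If $w_j^M>0$ for some $j>t$, then (2.4) with $i=t$ gives $12\delta\ge(1-\eta)2^{-M}$, which is false.

Suppose that the claim holds for $l+1$, but $w_j^l>0$ for some $j>t$. Let $i$ be the least index in the support of $w^{l+1}$. That support lies between $i$ and $j$, so $H:=h_j-h_i\ge2^{-l-1}$. Two applications of (2.4) give
$$\alpha_l(z_j-z_i)\ge H-\eta2^{-l},\qquad\alpha_{l+1}(z_j-z_i)\le H+\eta2^{-l-1}.$$
Eliminating $z_j-z_i$ yields $6H/M\le18\eta2^{-l}$, that is, $H\le\frac38\,2^{-l}$. This is a contradiction.

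The truncated vectors $w^l$ therefore form the unique equilibrium for $(z_1,\dots,z_t)$, and (c) follows. □

Both lower bounds use the following maps. Let $P:E^*\to E$ be continuous, strictly monotone and coercive, with $P0=0$. Let $b,\varphi,R>0$. Let $g_1,\dots,g_n\in E^*$ and $X_1,\dots,X_n\in E$ satisfy $\|g_i\|\le1$ and $\|X_i\|\le R$. For $t\le n$, put
$$F_tx=\varphi\sum_{i\le t}\Big[W_t\Big(\big(\tfrac{\langle g_j,x\rangle}b\big)_{j\le t}\Big)\Big]_i\,g_i,\qquad B_tv=\sum_{i\le t}\Big[W_t\Big(\big(\tfrac{\langle v,X_j\rangle}{\varphi b}\big)_{j\le t}\Big)\Big]_i\,X_i,$$
$$G_t=(P+B_t)^{-1},\qquad A_t=F_t+G_t.\tag{2.5}$$
These maps depend only on the $g_i$ and $X_i$ with $i\le t$.

**Lemma 2.7**

(a) *We have $\|F_tx\|\le\varphi$, $\|B_tv\|\le R$, $F_t\in\mathrm{ISM}(\varphi\Lambda/b)$ and $B_t\in\mathrm{ISM}(R^2\Lambda/(\varphi b))$. The map $G_t:E\to E^*$ is well defined.*

(b) *Let $v=G_tx$. If $\langle g_j-g_t,x\rangle\le\delta b$ and $\langle v,X_j-X_t\rangle\le\delta\varphi b$ for all $j>t$, then $G_nx=v$ and $A_nx=A_tx$.*

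(c) *Let $\langle g_i,\bar x\rangle=-3b$ for all $i$. If $v=G_nx$ satisfies $\langle v,\bar x\rangle\le\max_i\langle v,X_i\rangle$, then*
$$\langle A_nx,x-\bar x\rangle\ge\varphi\big(b+\max_i\langle g_i,x\rangle\big).$$

*Proof* Part (a) follows from Lemmas 2.6(b) and 2.2(a). In (b), Lemma 2.6(c) gives $F_nx=F_tx$ and $B_nv=B_tv$, so $(P+B_n)v=x$. In (c), Lemma 2.6(a) gives
$$\langle F_nx,x-\bar x\rangle\ge\varphi\big(\max_i\langle g_i,x\rangle+2b\big),\qquad\langle v,x-\bar x\rangle=\langle v,Pv\rangle+\langle v,B_nv-\bar x\rangle\ge-\varphi b.$$
Adding these completes the proof. □

## Main results

### Convergence in $L_p$ spaces, $1<p<\infty$

Given $\rho>0$, put
$$\rho_n=2^{-n}\rho,\qquad T_n=\big\lceil6^s\beta^{s-1}(4^a\kappa)^{s/(1+\nu)}\rho_n^{-\tau}\big\rceil,\qquad\lambda_n=(\beta T_n)^{-1/r}.$$
To pass from $x_n$ to $x_{n+1}$, set $w_0=0$ and compute, for $0\le t<T_n$,
$$\begin{cases}z_t=x_n+\rho_nw_t,\\[2pt] y_t=z_t-J_{1+\nu}^{-1}\big(Az_t/(2L)\big),\\[2pt] w_{t+1}=J_s^{-1}\big(J_sw_t-\lambda_nAy_t/\|Ay_t\|\big),\end{cases}\qquad x_{n+1}=\frac1{T_n}\sum_{t<T_n}z_t.\tag{3.1}$$
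Here $0/\|0\|$ is read as $0$.

**Theorem 3.1** *Let $E=L_p\neq\{0\}$, $1<p<\infty$, $a\ge2$ and $0<\nu\le1$. Let $A:E\to E^*$ have a zero $x^*$ with $\|x_0-x^*\|\le\rho$. Assume that*
$$\langle Ax,x-x^*\rangle\ge k\|x-x^*\|^a,\qquad\|Ax-Ay\|\le L\|x-y\|^\nu\qquad\forall x,y\in U(x^*,8\rho).$$
*Then the sequence (3.1) satisfies $\|x_n-x^*\|\le2^{-n}\rho$. For $0<\varepsilon\le\rho/2$, it reaches accuracy $\varepsilon$ after at most*
$$C\kappa^{s/(1+\nu)}\varepsilon^{-\tau}\ \ \text{if }(a,\nu)\ne(2,1),\qquad C\kappa^{s/2}\log(\rho/\varepsilon)\ \ \text{if }(a,\nu)=(2,1)$$
*evaluations of $A$, where $C=C(p,a,\nu)$.*

*Proof* The function $\mu(e)=(\kappa^{-1}(e/2)^a)^{1/(1+\nu)}$ is convex and strictly increasing on $[0,\infty)$. Put $g_t=Ay_t/\|Ay_t\|$ and $e_t=\|z_t-x^*\|$. We first show that
$$e_t\le5\rho\quad\Longrightarrow\quad\langle g_t,z_t-x^*\rangle\ge\mu(e_t)/3.\tag{3.2}$$
We may assume $e_t>0$, so that $Az_t\ne0$ and $b:=\|z_t-y_t\|>0$. By (3.1),
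$$\|Az_t\|=2Lb^\nu,\qquad\langle Az_t,z_t-y_t\rangle=2Lb^{1+\nu}.$$
Since $\|Az_t\|\le Le_t^\nu$, we have $b\le e_t/2$. Thus $e_t/2\le\|y_t-x^*\|\le8\rho$ and $\|Ay_t-Az_t\|\le Lb^\nu$. Consequently $\|Ay_t\|\le3Lb^\nu$ and
$$\langle Ay_t,z_t-x^*\rangle=\langle Ay_t,z_t-y_t\rangle+\langle Ay_t,y_t-x^*\rangle\ge Lb^{1+\nu}+L\mu(e_t)^{1+\nu}.$$
Dividing gives $3\langle g_t,z_t-x^*\rangle\ge b+\mu(e_t)^{1+\nu}b^{-\nu}$. One of the two terms on the right is at least $\mu(e_t)$, which proves (3.2).

Now suppose $\|x_n-x^*\|\le\rho_n$. Put $w^*=(x^*-x_n)/\rho_n$ and
$$\Phi_t=\tfrac1r\|J_sw_t\|^r-\langle J_sw_t,w^*\rangle\ge\|w_t\|^{s-1}\big(\|w_t\|/r-1\big).$$
Young's inequality gives $\Phi_t\ge-1$. If $\Phi_t\le1$, then $\|w_t\|\le4$, and so $e_t\le5\rho_n$. In that case (2.1) and (3.2) give
$$\Phi_{t+1}\le\Phi_t-\lambda_n\langle g_t,w_t-w^*\rangle+\beta\lambda_n^r\le\Phi_t-\frac{\lambda_n}{3\rho_n}\mu(e_t)+\frac1{T_n}.$$
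As $\Phi_0=0$, induction shows that $\Phi_t\le t/T_n$ and that this inequality holds for all $t<T_n$. Summing it and using convexity,
$$\mu(\|x_{n+1}-x^*\|)\le\frac1{T_n}\sum_{t<T_n}\mu(e_t)\le\frac{6\rho_n}{\lambda_nT_n}=6\rho_n\beta^{1/r}T_n^{-1/s}\le\mu(\rho_n/2).$$
Hence $\|x_{n+1}-x^*\|\le\rho_{n+1}$.

The hypotheses imply $k\rho^a\le L\rho^{1+\nu}$, so the ceiling in $T_n$ costs at most a factor $2$. Summing $2T_n$ over the $n$ with $\rho_n>\varepsilon$ gives the evaluation counts. □

**Corollary 3.2** *Let $1<p<\infty$, let $A$ satisfy (1.1)–(1.2), and let $x_0\in E$. Run (3.1) with any positive $\rho\ge(\|Ax_0\|/k)^{1/(a-1)}$ and with $L$ replaced by $L\max\{1,\|x_0\|+9\rho\}^{a-1-\nu}$. Then $x_n$ converges strongly to the unique zero of $A$. If $A$ is strongly monotone and Lipschitz, then $T_n$ and $\lambda_n$ are constant, and every $C\kappa^{s/2}$ evaluations halve the error bound.*

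*Proof* By (1.1), the zero satisfies $k\|x_0-x^*\|^{a-1}\le\|Ax_0\|$. Apply Theorem 3.1. □

### Optimality in $L_p(0,1)$

By Theorem 3.1, when $\tau>0$, the error on $\mathcal A(E,a,\nu,\kappa)$ after $N$ evaluations is $O\big((\kappa^{s/(1+\nu)}/N)^{1/\tau}\big)$.

**Theorem 4.1** *Let $E=L_p(0,1)$, $1<p<\infty$. Let $a\ge\max\{p,2\}$, $0<\nu\le\min\{p-1,1\}$ and $(a,\nu)\ne(2,1)$. There are $c,\kappa_0>0$, depending only on $p,a,\nu$, with the following property. Let $\kappa\ge\kappa_0$, and let $N$ be sufficiently large in terms of $p,a,\nu,\kappa$. For every randomized method with $N$ evaluations there is $A\in\mathcal A(E,a,\nu,\kappa)$, with zero $x^*$, such that with probability at least $1/2$,*
$$\|x_{N+1}-x^*\|\ge c\left(\frac{\kappa^{s/(1+\nu)}}{N(\log N)^{3s}}\right)^{1/\tau}.$$

*Proof* **Step 1: the maps.** Use (2.5) with $n=2N$ and $P=J_a^{-1}$. For a number $\ell>0$ fixed below, put
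$$b=\Big(\frac{\ell}{3^an^{a/s}\Lambda^{1+\nu}}\Big)^{1/(a-1-\nu)},\qquad\varphi=\ell(b/\Lambda)^\nu,\qquad R=3bn^{1/s}.$$
Then $R^a\Lambda=\varphi b$, and $b,\varphi,R\to0$ as $N\to\infty$. Take $N$ so large that $\varphi^{1/(a-1)}+R\le1$.

For $x\ne x'$, let $v=G_tx$ and $v'=G_tx'$. Write $\Delta x=x-x'$, $\Delta v=v-v'$, $\Delta P=Pv-Pv'$ and $\Delta B=B_tv-B_tv'$. Inequality (2.2) with $m=\sigma=a$, and Lemma 2.7(a), give
$$c_0\|\Delta P\|^a\le\langle\Delta v,\Delta P\rangle,\qquad\|\Delta B\|^a\le(2R)^{a-2}\|\Delta B\|^2\le2^{a-2}\langle\Delta v,\Delta B\rangle.$$
Since $\Delta x=\Delta P+\Delta B$, the map $G_t$ satisfies (1.1) with a constant $k_0=k_0(p,a)$. So does $A_t$, because $F_t$ is monotone.

Next apply (2.2) in $L_q$, with $m=a/(a-1)$ and $\sigma=1+1/\nu\ge\max\{q,2\}$. As $\langle\Delta v,\Delta P\rangle\le\langle\Delta v,\Delta x\rangle$, we get
$$\|\Delta v\|^{1/\nu}\le C\max\{\|v\|,\|v'\|\}^{\sigma-m}\|\Delta x\|.$$
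Here $\|v\|=\|Pv\|^{a-1}\le(\|x\|+1)^{a-1}$, likewise for $v'$, and $(a-1)(\sigma-m)\nu=a-1-\nu$. So $G_t$ satisfies (1.2) with a constant $L_0=L_0(p,a,\nu)$. Also,
$$\|F_tx-F_tx'\|\le\varphi\min\{2,\Lambda\|\Delta x\|/b\}\le2\ell\|\Delta x\|^\nu.$$
The zero $x^*$ of $A_t$ satisfies $\|G_tx^*\|=\|F_tx^*\|\le\varphi$, whence $\|x^*\|\le\varphi^{1/(a-1)}+R\le1$.

Take $\ell=k_0\kappa/4$ and $\kappa_0=2L_0/k_0$. Then $A_t/k_0\in\mathcal A(E,a,\nu,\kappa)$ for every admissible choice of the $g_i$ and $X_i$.

**Step 2: the vectors.** There are biorthogonal, weakly null sequences of unit vectors $(e_m)\subset E$ and $(f_m)\subset E^*$ such that, for finite $I$,
$$\Big\|\sum_{m\in I}e_m\Big\|\le|I|^{1/s},\qquad\Big\|\sum_{m\in I}f_m\Big\|\le\sqrt q\,|I|^{1-1/s}.$$
For $p>2$, take normalized indicators of disjoint intervals. For $p\le2$, take the Rademacher functions and use Khintchine's inequality.

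We choose $m_1<\dots<m_n$ successively and put
$$g_t=-f_{m_t},\qquad X_t=3b\sum_{i\le t}e_{m_i}.$$
Consider the auxiliary run in which the $i$th query is answered by $A_ix_i/k_0$. Once $m_1,\dots,m_{t-1}$ are fixed, this run defines random vectors $x_i$ for $i\le\min\{t,N+1\}$ and $v_i=G_ix_i$ for $i\le\min\{t-1,N\}$.

For each seed, $\langle f_m,x_i\rangle\to0$ and $\langle v_i,e_m\rangle\to0$ as $m\to\infty$. So there is a non-random $m_t$, larger than the preceding indices, such that with probability at least $1-1/(2n)$ all these vectors satisfy
$$|\langle f_{m_t},x_i\rangle|\le\delta b/2,\qquad|\langle v_i,e_{m_t}\rangle|\le\delta\varphi/(3n).\tag{4.1}$$

With probability at least $1/2$, (4.1) holds for every $t$. On that event, Lemma 2.7(b) gives $A_nx_i=A_ix_i$ for all $i\le N$. The auxiliary run then coincides with the true run on the fixed map $A=A_n/k_0$.

**Step 3: the error.** Apply Lemma 2.7(c) with $\bar x=X_n$ at the zero $x^*$ of $A$. It gives $\langle f_{m_t},x^*\rangle\ge b$ for all $t$. On the above event, therefore, $\langle f_{m_t},x^*-x_{N+1}\rangle\ge b/2$ for $N<t\le2N$. Summing over these $t$,
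$$\|x^*-x_{N+1}\|\ge\frac{bN^{1/s}}{2\sqrt q}.$$
Substituting the value of $b$ and using $\Lambda=O((\log N)^3)$ completes the proof. □

### Optimality for strongly monotone Lipschitz maps

For $p\ne2$, Lemma 2.3 reduces the case $(a,\nu)=(2,1)$ to the spaces $\ell_p^d$, and it requires $\kappa\ge D:=d^{|1-2/p|}$.

**Theorem 5.1** *Let $1<p<\infty$. There are $c,C,\kappa_p>0$, depending only on $p$, such that the following hold for $0<\varepsilon\le1/2$.*

(a) *If $\kappa\ge D$, then*
$$N(\ell_p^d,\kappa,\varepsilon)\le C\min\big\{d\log(\kappa/\varepsilon),\ \kappa^{s/2}\log(1/\varepsilon)\big\}.$$

(b) *If $d\ge2$ and $\kappa\ge\max\{\kappa_p,10D\}$, then*
$$N(\ell_p^d,\kappa,\varepsilon)\ge c\min\Big\{d,\frac{\kappa^{s/2}}{(\log\kappa)^{3s}}\Big\}\frac{\log(1/\varepsilon)}{\log\kappa}.$$

Let $E=\ell_p^d$. Define $Q:E\to E^*$ by $Qx=x$ if $p\ge2$ and by $Qx=Dx$ if $p<2$. Then $\|x\|^2\le\langle Qx,x\rangle\le D\|x\|^2$. With $P=Q^{-1}$, this and the Cauchy–Schwarz inequality give
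$$\|Q\|\le D,\qquad\|Pv\|^2\le\langle v,Pv\rangle,\qquad\|v\|^2\le D\langle v,Pv\rangle.\tag{5.1}$$
Let $n$ be a power of $2$ with $2\le n\le d$, and put $K=D+9n^{2/s}\Lambda^2$. Note that $K>16$.

**Lemma 5.2** *Any $n$ queries $x_1,\dots,x_n\in E$ can be answered one at a time so that the answers are the values of a map $S:E\to E^*$ with the following properties:*

(i) *$S$ is $\frac14$-strongly monotone and $(K+\frac14)$-Lipschitz;*

(ii) *$Sx=Qx$ for $\|x\|\ge K^3$;*

(iii) *for some $c\in U(0,K^2)$, the ball $U(c,K^{-7})$ contains no query, and $Sx=Q(x-c)$ on it.*

*Proof* **Step 1: the maps.** Use (2.5) with $b=1$, $R=3n^{1/s}$ and $\varphi=R^2\Lambda$. Then $F_t\in\mathrm{ISM}(K-D)$ and $B_t\in\mathrm{ISM}(1)$. For any $B\in\mathrm{ISM}(1)$ and $x=Pv+Bv$, (5.1) shows that increments satisfy
$$\|\Delta x\|^2\le2\|P\Delta v\|^2+2\|\Delta B\|^2\le2\langle\Delta v,\Delta x\rangle,\qquad\|\Delta v\|^2\le D\langle\Delta v,\Delta x\rangle.$$
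So $(P+B)^{-1}$ is $\frac12$-strongly monotone and $D$-Lipschitz. Hence $A_t$ is $\frac12$-strongly monotone and $K$-Lipschitz. Since $Qx=G_tx+QB_tG_tx$, we also have
$$\|A_tx-Qx\|\le\varphi+DR\le K^2.\tag{5.2}$$

There are unit vectors $f_1,\dots,f_n\in E^*$ such that, for every choice of signs $\sigma_i$, some $x\in U(0,n^{1/s})$ has $\langle f_i,x\rangle=\sigma_i$ for all $i$. For $p\ge2$, take coordinate functionals. For $p<2$, let $H_i$ be the rows of a Hadamard matrix of order $n$, padded with zeros, and take
$$f_i=n^{-1/q}H_i,\qquad x=n^{-1/p}\sum_i\sigma_iH_i.$$
Then $\|x\|_p\le n^{1/p-1/2}\|x\|_2=\sqrt n$.

**Step 2: the answers.** Given $x_t$, choose an unused index $i$ that maximizes $|\langle f_i,x_t\rangle|$. Let $g_t=\pm f_i$, with the sign chosen so that $\langle g_t,x_t\rangle\ge0$.

For $X\in U(0,R)$, let $v(X)$ be the value of $G_tx_t$ obtained with $X_t=X$. It is bounded in $X$, and it is the unique solution of an equation that is jointly continuous in $(X,v)$. Hence it is continuous in $X$. By Lemma 2.2(b), we can choose $X_t\in U(0,R)$ so that $v_t=v(X_t)$ satisfies
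$$\langle v_t,X_t\rangle\ge\langle v_t,X\rangle\qquad\forall X\in U(0,R).\tag{5.3}$$

Fix a $1/(8K^2)$-Lipschitz function $\chi_1:E\to[0,1]$ that equals $0$ for $\|x\|\le2K^2$ and $1$ for $\|x\|\ge10K^2$. Answer the query with
$$A_tx_t+\chi_1(x_t)(Qx_t-A_tx_t).$$

After the last query, put $A=A_n$ and let $c$ be its zero. Lemma 2.7(b) gives $G_nx_t=v_t$ and $Ax_t=A_tx_t$. By (5.2), $\|c\|\le K^2$.

Choose $\bar x\in U(0,R)$ with $\langle g_i,\bar x\rangle=-3$ for all $i$. By (5.3) and Lemma 2.7(c),
$$1\le\varphi\le\langle Ax_t,x_t-\bar x\rangle\le K\|x_t-c\|\big(\|x_t-c\|+K^2+R\big).$$
It follows that $\|x_t-c\|>K^{-4}$ for every $t$.

**Step 3: modification near $c$.** Let $\epsilon=K^{-7}$ and $v^*=G_nc$. Apply Lemma 2.5 to $F_n$ on $U(c,\epsilon)$ and to $B_n$ on $U(v^*,D\epsilon)$, obtaining $F'$ and $B'$. As in Step 1, the map $A'=F'+(P+B')^{-1}$ is $\frac12$-strongly monotone and $K$-Lipschitz.

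For $x\in U(c,\epsilon)$ we have $(P+B')(v^*+Q(x-c))=x$, and so
$$A'x=F_nc+v^*+Q(x-c)=Q(x-c).$$
For arbitrary $x$, the vector $v=(P+B')^{-1}x$ equals $G_n(x+B_nv-B'v)$. Thus $\|v-G_nx\|\le D^2\epsilon$, and
$$\|A'x-Ax\|\le(K-D+D^2)\epsilon\le K^{-5}.$$

Let $\chi_0:E\to[0,1]$ be $2K^4$-Lipschitz, equal to $1$ on $U(c,K^{-4}/2)$ and to $0$ outside $U(c,K^{-4})$. Its support is disjoint from that of $\chi_1$. Define
$$S=A+\chi_0(A'-A)+\chi_1(Q-A).$$
This map reproduces the answers and satisfies (ii) and (iii).

Finally, $Sx-Sy$ is a convex combination of $Ax-Ay$, $A'x-A'y$ and $Qx-Qy$, plus the remainder
$$(\chi_0(x)-\chi_0(y))(A'y-Ay)+(\chi_1(x)-\chi_1(y))(Qy-Ay).$$
The remainder has norm at most $(2/K+1/8)\|x-y\|\le\frac14\|x-y\|$. This proves (i). □

*Proof of Theorem 5.1* (a) The second bound follows from Theorem 3.1. For the first, we use the centre-of-gravity method (Levin 1965; Newman 1965). Start from $U(0,2)$. At each step, evaluate $A$ at the centroid $z$ of the current body and keep the part where $\langle Az,z-y\rangle\ge0$. Stop if $Az=0$.

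If $\|z-x^*\|>\varepsilon/\kappa$, then every $y\in U(x^*,\varepsilon/\kappa^2)$ is kept, because
$$\langle Az,z-y\rangle\ge\|z-x^*\|\big(\|z-x^*\|-\varepsilon/\kappa\big)>0.$$
By Lemma 2.2(c) and a comparison of volumes, this cannot happen at each of the first $\lceil3d\log(2\kappa^2/\varepsilon)\rceil$ steps. So some centroid has $\|Az\|\le\varepsilon$, and any such point is within $\varepsilon$ of $x^*$.

(b) Let $n$ be the largest power of $2$ not exceeding $\min\{d,c_1\kappa^{s/2}(\log\kappa)^{-3s}\}$. If $c_1=c_1(p)$ is small and $\kappa_p$ is large, then $n\ge2$ and $90n^{2/s}\Lambda^2\le\kappa$. Hence $5K\le\kappa$.

Put $\theta=K^{-10}$, and replace the map of Lemma 5.2 by $x\mapsto K^{-3}S(K^3x)$. It now equals $Q$ for $\|x\|\ge1$, and it equals $Q(\cdot-c)$ on a query-free ball $U(c,\theta)\subset U(0,1)$.

Start with $S_0=Q$ and $c_0=0$. Suppose that $S_j$ has property (i), reproduces the first $jn$ answers, and equals $Q(\cdot-c_j)$ on a ball $U_j=U(c_j,\theta^j)\subset U(0,1)$ containing none of those queries. Pass each of the next $n$ queries $x$ to the rescaled lemma as $(x-c_j)/\theta^j$, and answer according to
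$$S_{j+1}x=S_jx+\theta^j(S-Q)\big((x-c_j)/\theta^j\big).$$
This map equals $S_j$ outside the interior of $U_j$, and it is a rescaled copy of $S$ on $U_j$. Splitting segments at the boundary of $U_j$ shows that it has property (i). The other induction hypotheses hold with $c_{j+1}=c_j+\theta^jc$.

Now $4S_j\in\mathcal A(E,2,1,\kappa)$, and its zero is $c_j$. Counting the output as one more query, we conclude that $N(E,\kappa,\theta^j)\ge jn$.

If $A$ belongs to the class and $\hat x$ is within $\varepsilon$ of its zero, then $x\mapsto\varepsilon^{-1}A(\hat x+\varepsilon x)$ also belongs to the class. Therefore $N(E,\kappa,\varepsilon^m)\le mN(E,\kappa,\varepsilon)$. Taking $m=\lceil j\log\theta/\log\varepsilon\rceil$ and letting $j\to\infty$ gives
$$N(E,\kappa,\varepsilon)\ge\frac{n\log(1/\varepsilon)}{10\log K}.$$
This proves (b). □

**Corollary 5.3** *Let $1<p<\infty$, and let $N_p(\kappa,\varepsilon)$ be the supremum of $N(E,\kappa,\varepsilon)$ over all $L_p$ spaces $E$. Put*
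$$\gamma(p)=\begin{cases}1,&1<p\le2,\\ p/2,&2\le p\le4,\\ p/(p-2),&4\le p<\infty.\end{cases}$$
*There are $c,C>0$, depending only on $p$, such that for all sufficiently large $\kappa$ and all $0<\varepsilon\le1/2$,*
$$\frac{c\,\kappa^{\gamma(p)}}{(\log\kappa)^{3s+1}}\le\frac{N_p(\kappa,\varepsilon)}{\log(1/\varepsilon)}\le C\kappa^{\gamma(p)}\log\kappa.$$

*Proof* The upper bound follows from Theorem 3.1 if $p\le4$, and from Lemma 2.3 and Theorem 5.1(a) if $p>4$. For the lower bound, note that $\gamma(p)\le s/2$ and $\gamma(p)|1-2/p|\le1$. Apply Theorem 5.1(b) with $d=\lfloor(\kappa/10)^{\gamma(p)}\rfloor$. □

**Remark 1** The one-step sequence (1.3) cannot replace (3.1). Let $E=\ell_p^2$ and $A(\xi,\zeta)=(\xi-1,\zeta)$. This map is strongly monotone and Lipschitz, and its zero is $(1,0)$.

Let $p>2$ and $0<\lambda<2$. Choose $\zeta>0$ with $\big(\zeta/(1+\zeta^p)^{1/p}\big)^{p-2}=\lambda/2$. The second coordinate of $J(1,\pm\zeta)$ is then $\pm\lambda\zeta/2$, so
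$$J(1,\pm\zeta)-\lambda A(1,\pm\zeta)=J(1,\mp\zeta).$$
Thus (1.3), started at $(1,\zeta)$, has period two. These starting points tend to the zero as $\lambda\to0$.

Let $p<2$ and $0<\lambda<1$. Write $x_n=(\xi_n,\zeta_n)$ and assume $\zeta_0\ne0$. The second coordinate $u_n$ of $Jx_n$ satisfies
$$|u_n|=\|x_n\|^{2-p}|\zeta_n|^{p-1},\qquad u_{n+1}=u_n\big(1-\lambda(|\zeta_n|/\|x_n\|)^{2-p}\big)\ne0.$$
If $x_n\to(1,0)$, then $u_{n+1}/u_n\to1$, and hence $|\zeta_n|^{1/n}\to1$. The convergence is therefore not geometric. Azizian et al. (2024) study a related slowdown of Bregman methods.

## Open Question

Our upper and lower bounds differ by logarithmic factors, and we do not know whether these can be removed. In addition, Theorem 5.1(b), unlike Theorem 4.1, is proved only for deterministic methods. Is $\gamma(p)$ also the optimal exponent for randomized methods?
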